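# RELEVANT AND IRRELEVANT COMPONENTS OF CONDITIONAL DENSITIES IN SHORT MARKOV PANELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose many firms are each observed for a few periods, and that every firm has its own conditional density for a response, given the previous response and some covariates. The densities are constant over time, positive, continuous and suitably bounded, but otherwise vary arbitrarily among firms. None of them can be estimated consistently. Can we still tell which explanatory variables are relevant? We show that if the covariates are strictly exogenous and have full support, then six periods suffice, for continuous, discrete and mixed data alike. Under a Hölder condition an explicit rule finds the relevant set consistently. Five periods do not suffice in general: there is a mixture of stationary Markov chains, all state dependent, whose first five terms are distributed exactly as a mixture of independent and identically distributed sequences. Thus six is the exact number of periods needed, in this model, to separate state dependence from heterogeneity. If instead the covariates are subject to Markov feedback and range over $M$ cells, the number of periods needed lies between $M$ and $4M$, and with a continuous covariate no finite number suffices in general. Finally, in a binary example, kernel cross-validation discards a relevant lagged response at every fixed panel length of four or more.

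KEYWORDS. Conditional independence, cross-validation, exchangeability, feedback, identification, mixed data, panel data, state dependence, unobserved heterogeneity.

SHORT TITLE. Relevance in short panels.

## 1. INTRODUCTION

A central aim of conditional density estimation is to learn which explanatory variables matter. Hall, Racine and Li (2004) proposed reading the answer from cross-validated smoothing parameters. Their theory treats independent observations and a fixed number of discrete cells. Their leading application is of another kind. It concerns 432 firms observed for 17 years, and the explanatory variables include both the identity of the firm and its lagged investment. Cross-validation removed lagged investment and retained liquidity.

In such data the number of cells grows in proportion to the sample size. No firm's conditional density can be estimated consistently, and it is not obvious that any method can determine relevance. For the lagged response this is an old difficulty. Past and present may be associated because one influences the other, or merely because firms differ. Feller (1943) and Bates and Neyman (1952) discussed it as true versus apparent contagion, and Heckman (1981) as state dependence versus heterogeneity.

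We determine how long a panel must be to settle the question. Each firm has its own time-homogeneous transition density, subject only to positivity, continuity and a moment bound. There is no index structure, no bound on the number of types and no rank condition. Effects may have different signs in different firms.

When the covariates are strictly exogenous, with full support, the answer is six periods. Certain signed combinations of values of the six-period density are averages of squares, and these cannot cancel between firms. The harder half of the result is that nothing can be devised which always works with five periods. This is so for the lagged response and for the covariates separately.

Feedback from responses to later covariates changes the answer. If the feedback is Markov and time-homogeneous, and the covariates range over $M$ cells, then the required number of periods is of exact order $M$. With a continuous covariate, no length of panel is enough in general.

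Cross-validation does not solve the problem even where it can be solved. We give a population with binary responses in which it removes the lagged response, although that variable multiplies the probability of an event by an arbitrarily large factor.

Section 2 describes the model and a rule for selecting components. Section 3 states the results for exogenous covariates, section 4 treats feedback, and section 5 treats cross-validation. The longer proofs are in sections 6–8.

It is well known that absence of state dependence implies exchangeability; see Lee (1987) and, recently, de Paula and Tamer (2026). Our concern is the converse, from a fixed number of periods. Browning and Carro (2014) studied binary Markov chains with unrestricted heterogeneity, and Torgovitsky (2019) derived nonparametric bounds on state dependence. Kasahara and Shimotsu (2009), Hu and Shum (2012) and Higgins and Jochmans (2023) identified entire mixtures, under rank or injectivity conditions that limit the heterogeneity. Bonhomme, Dano and Graham (2023) showed that the coefficient in a binary choice model is typically not point identified under unrestricted feedback, and left Markov feedback for future work. Bonhomme, Dano and Graham (2025) characterised the moment conditions that survive feedback when the response density is parametric.

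Several of our devices have precedents. Comparison of rearranged paths is used by Diaconis and Freedman (1980) and Chamberlain (1985), paths that return to a fixed state by Kasahara and Shimotsu (2009), and matching of covariates across periods by Honoré and Kyriazidou (2000). For independent data, Canonne, Diakonikolas, Kane and Stewart (2018) use four observations in a cell to estimate a squared measure of dependence without bias.

## 2. METHODOLOGY FOR SHORT PANELS

We observe $N$ independent and identically distributed firms, each for $T$ periods, with $T$ fixed. A firm has an unobserved random type $\alpha$, responses $Y_1,\ldots,Y_T$ and covariate vectors $W_2,\ldots,W_T$. The response, and each component of $W_t$, ranges over either a finite set or an open subset of a Euclidean space. Densities and integrals refer to counting or Lebesgue measure accordingly. The covariates may be absent.

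Given $\alpha$, the data for one firm have density

$$f_\alpha(y_1,w_2,\ldots,w_T)\prod_{t=2}^T g_\alpha(y_t\,|\,y_{t-1},w_t), \tag{2.1}$$

where $f_\alpha$ is a density and $g_\alpha$ a conditional density, both jointly measurable. The covariates are thus strictly exogenous. They may be nonstationary, and may depend on the type and on the initial response. We assume that

$$f_\alpha \text{ and } g_\alpha \text{ are positive, continuous and bounded by } C_\alpha\ge1, \text{ where } E(C_\alpha^T)<\infty. \tag{2.2}$$

Positivity excludes deterministic covariates, such as the calendar year.

A *population* is a distribution of $(f_\alpha,g_\alpha)$. The lagged response, or a component of $W_t$, is *irrelevant* if, with probability 1, $g_\alpha$ does not depend on the corresponding argument. Otherwise it is *relevant*. Irrelevance is therefore conditional independence, given the firm and the other explanatory variables. A feature is *identified from $T$ periods* if it is the same for any two populations that give the same distribution of the data.

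Let $p(y_1\ldots y_T;\,w_2\ldots w_T)$ denote the expected value of (2.1). By dominated convergence $p$ is continuous, so the distribution of the data determines it at every point. An asterisk in place of a response will indicate that this argument has been integrated out. For $T=6$, response values $a,b$ and covariate values $w,w'$, define three contrasts:

$$\begin{aligned}
D_0&=p(a\,b\,a\,b\,{*}\,{*};\sigma_0)-2p(a\,b\,a\,{*}\,b\,{*};\sigma_0)+p(a\,{*}\,b\,a\,{*}\,b;\sigma_0),\\
D_1&=p(a\,a\,b\,a\,b\,a;\sigma_1)-2p(a\,b\,a\,a\,b\,a;\sigma_1)+p(a\,b\,a\,b\,a\,a;\sigma_1),\\
D_2&=p(a\,a\,a\,b\,a\,{*};\sigma_2)-2p(a\,a\,b\,a\,a\,{*};\sigma_2)+p(a\,b\,a\,a\,a\,{*};\sigma_2),
\end{aligned}$$

where $\sigma_0=(w,w,w,w,w)$, $\sigma_1=(w,w',w,w',w)$ and $\sigma_2=(w',w',w,w,w)$. The contrasts *belonging to the lagged response* are the values of $D_0$, for all $a,b,w$. Those *belonging to the $j$th covariate* are the values of $D_1$ and $D_2$, for all $a,b$ and all $w,w'$ that agree except in the $j$th component.

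Our selection rule is as follows. For each explanatory variable, list its contrasts at a countable dense set of arguments, and keep at most the first $N$. Let $K\ge1$ be a fixed bound on the number of continuous coordinates in one firm's data, and put $h=N^{-1/(3K)}$. Estimate each density value by the proportion of firms in a box centred at that point, divided by the volume of the box. The box has side $h$ in the continuous coordinates, matches the discrete ones exactly, and ignores those with asterisks. Omit contrasts whose boxes leave the sample space. Declare the variable relevant if one of its estimated contrasts exceeds $1/\log N$ in absolute value.

## 3. IDENTIFICATION PROPERTIES

*3.1. Main results.* The first two theorems locate the threshold.

**Theorem 3.1.** *Assume (2.1) and (2.2), with $T=6$. An explanatory variable is irrelevant if and only if all the contrasts belonging to it vanish. In particular, the set of relevant variables is identified from six periods. If there are no covariates, the lagged response is irrelevant if and only if the distribution of $(Y_1,\ldots,Y_6)$ is invariant under permutations of $Y_2,\ldots,Y_6$.*

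**Theorem 3.2.** *Let $T=5$. In each case below there are two populations, each having finitely many types and satisfying (2.1) and (2.2), that give the same distribution of the data.*

*(a) There are no covariates, and the response ranges over a suitable finite set. In the first population every firm's responses are independent and identically distributed. In the second, every firm follows a stationary Markov chain whose transition probabilities depend on the lagged response.*

*(b) There is one binary covariate, and the response takes five values. The covariate affects $g_\alpha$ for no firm in the first population, and for every firm in the second.*

Examples with a continuous response follow on replacing each observed value $y\in\{1,2,\ldots\}$ by an independent uniform variable on $(y-1,y)$. In all these examples, no test of irrelevance has power exceeding its level against the second population, however large $N$ may be.

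Special response spaces can need fewer periods. For a binary chain with transition matrix $P$ and no covariates, four suffice, because $P_{01}(P_{01}-P_{11})^2$ is a linear combination of probabilities of paths of at most three steps from 0.

Identification leads to consistent procedures.

**Theorem 3.3.** *Assume (2.1) and (2.2), with $T=6$.*

*(a) Suppose $p$, and the marginal densities appearing in the contrasts, are uniformly Hölder continuous in their continuous arguments, with any positive exponent. Then with probability 1, for all large $N$, the rule in section 2 selects exactly the relevant variables.*

*(b) Suppose there are no covariates. Let $S_N$ be the supremum distance between the empirical distribution function of $(Y_1,\ldots,Y_6)$ and its average over permutations of the last five arguments. Calibrate $S_N$ by permuting those five responses independently within each firm. This test of irrelevance of the lagged response has at most its nominal level for every $N$, and its power tends to 1 whenever the lagged response is relevant.*

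A longer memory needs a longer panel, but the length still does not depend on the sample spaces.

**Theorem 3.4.** *Let $g_\alpha$ depend on $W_t$ and on $L$ lagged responses, let $f_\alpha$ be the density of $Y_1,\ldots,Y_L$ and the covariates, and assume the corresponding versions of (2.1) and (2.2). Then the largest relevant lag, and the set of relevant covariates, are identified from $9L+4$ periods.*

We do not claim that $9L+4$ is best possible, or that the procedures in Theorem 3.3 are efficient.

*3.2. Proof of Theorem 3.1.* Put $P_{ab}=g_\alpha(b|a,w)$, $R_{ab}=g_\alpha(b|a,w')$ and $P^{(2)}_{ab}=\int P_{au}P_{ub}\,du$. The last function is continuous in $(a,b,w)$, by Scheffé's lemma and boundedness. The three paths in a contrast have the same initial response and the same covariates, and so share the factor $f_\alpha$. Multiplying out the transitions gives

$$D_0=E\big\{f_\alpha(a,\sigma_0)\,P_{ba}\,(P_{ab}-P^{(2)}_{ab})^2\big\}, \tag{3.1}$$

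$$D_1=E\big\{f_\alpha(a,\sigma_1)\,P_{aa}\,(R_{ab}P_{ba}-P_{ab}R_{ba})^2\big\}, \tag{3.2}$$

$$D_2=E\big\{f_\alpha(a,\sigma_2)\,P_{aa}^2P_{ab}P_{ba}\,(\rho_{aa}^2-2\rho_{aa}\rho_{ab}+\rho_{ab}\rho_{ba})\big\}, \tag{3.3}$$

where $\rho_{ab}=R_{ab}/P_{ab}$. If the lagged response is irrelevant then $P^{(2)}=P$. If the $j$th covariate is irrelevant then $R=P$ for the pairs $w,w'$ in question. In each case the contrasts vanish.

For the converse, note that an identity between continuous functions which holds with probability 1 at each point holds, with probability 1, at all points. This follows by using a countable dense set.

Suppose $D_0$ vanishes identically. By (3.1), with probability 1 we have $P^{(2)}=P$ for all $w$. Then $\phi(b)=P_{ab}-P_{a'b}$ satisfies $\int\phi=0$ and $\phi(b)=\int\phi(u)P_{ub}\,du$. If $\phi$ were not zero it would take both signs on sets of positive measure. Positivity of $P$ would then give $|\phi(b)|<\int|\phi(u)|P_{ub}\,du$ for every $b$, and integration would give $\int|\phi|<\int|\phi|$. Hence $\phi=0$, and the lagged response is irrelevant.

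Suppose the contrasts belonging to the $j$th covariate vanish. By (3.2), $\rho_{ab}=\rho_{ba}$ with probability 1. The last factor in (3.3) then equals $(\rho_{aa}-\rho_{ab})^2$, so $R_{ab}=\rho_{aa}P_{ab}$ for all $b$. Integrating over $b$ gives $\rho_{aa}=1$. Hence $R=P$.

Finally, without covariates, irrelevance clearly implies the stated invariance. Conversely, invariance makes the three density values in $D_0$ equal, so that $D_0=0$. ∎

*3.3. Proof of Theorem 3.3.* (a) The rule uses $O(N)$ boxes, each of volume at least $N^{-1/3}$. By Hoeffding's inequality and the Borel–Cantelli lemma, with probability 1 all the proportions are eventually within $N^{-2/5}$ of their means. If $s$ is the Hölder exponent, the estimated contrasts therefore have errors $O(N^{-1/15}+h^s)=o(1/\log N)$, uniformly. The contrasts of an irrelevant variable vanish. A relevant variable has a nonzero contrast in its list, by Theorem 3.1 and continuity, and that contrast is eventually used.

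(b) Under irrelevance the data are invariant under the permutations, which gives the level. Under relevance, $S_N$ tends to a positive limit, by Theorem 3.1 and the Glivenko–Cantelli theorem. The permuted data are a random sample from a permutation-invariant distribution. Their statistic therefore tends to zero in probability, and so does the critical value. ∎

*3.4. Proof of Theorem 3.4.* Write $a^\ell$ for a run of $\ell$ copies of $a$, and write histories in chronological order. Suppose no lag beyond $\ell\le L$ is relevant. Take two blocks of responses of equal length, each ending in $a^\ell$, and one block of covariates. Let $U$ and $V$ be the products of transition densities along the two blocks, when they follow $a^\ell$. Start from $a^L$, append two blocks, and integrate out any remaining responses. This identifies $E(f_\alpha U^2)$, $E(f_\alpha UV)$ and $E(f_\alpha V^2)$, with the same arguments in $f_\alpha$. We obtain a contrast equal to $E\{f_\alpha(U-V)^2\}$.

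For the lags, hold the covariates at $w$. Let $c$ be a string of $\ell-1$ responses, and use the blocks

$$(b\,c\,y\,a^\ell)(a\,c\,a\,a^\ell)\qquad\text{and}\qquad(b\,c\,a\,a^\ell)(a\,c\,y\,a^\ell),$$

each of length $4\ell+2$. The products $U$ and $V$ have the same factors, except for the transitions that immediately follow $bc$ and $ac$. Thus $U-V$ is a positive multiple of

$$g_\alpha(y|bc,w)\,g_\alpha(a|ac,w)-g_\alpha(a|bc,w)\,g_\alpha(y|ac,w).$$

Proportional densities are equal, so this vanishes for all arguments exactly when $g_\alpha$ does not depend on lag $\ell$. The largest relevant lag is therefore the largest $\ell$ for which one of these contrasts is nonzero, and no lag is relevant if they all vanish. At most $L+2(4L+2)$ periods are used.

For the covariates, take $\ell=L$ and use the blocks $b\,a^{L+1}$ and $a\,b\,a^L$, with covariates $(w',w,\ldots,w)$. Now $U-V$ is a positive multiple of

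$$g_\alpha(b|a^L,w')\,g_\alpha(a|a^L,w)-g_\alpha(a|a^L,w')\,g_\alpha(b|a^L,w).$$

This detects an effect at constant histories. To detect one at an arbitrary history $c$ of length $L$, we use the same construction with $c$ in place of $a^L$ as the initial and final string. The blocks are $(b\,c)(a\,c)$ and $(a\,c)(b\,c)$, again with covariates $(w',w,\ldots,w)$. Then $U-V$ is a positive multiple of

$$g_\alpha(b|c,w')\,g_\alpha(a|c,w)-g_\alpha(a|c,w')\,g_\alpha(b|c,w),$$

which vanishes for all $a,b$ exactly when $g_\alpha(\cdot|c,w')=g_\alpha(\cdot|c,w)$. This uses $L+2(2L+2)$ periods. ∎

## 4. IDENTIFICATION UNDER FEEDBACK

Variables such as sales and liquidity may respond to earlier investment. To allow for this, let $X_t$ collect the explanatory variables, and suppose it ranges over a product of finite sets, each with at least two elements, having $M$ cells in all. We observe $(X_t,Y_t)$ for $1\le t\le T$. Given $\alpha$, the past and $X_t=x$, the pair $(Y_t,X_{t+1})$ has density

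$$q_\alpha(y,x'|x)=g_\alpha(y|x)\,k_\alpha(x'|x,y). \tag{4.1}$$

Both the response density $g_\alpha$ and the feedback rule $k_\alpha$ vary freely among firms. We assume that

$$\pi_\alpha(x)=P(X_1=x\,|\,\alpha)>0\quad\text{and}\quad Q_\alpha(x,x')=\int q_\alpha(y,x'|x)\,dy>0\quad\text{for all }x,x'. \tag{4.2}$$

A discrete lagged response may be one of the components of $X_t$. A component is irrelevant if, with probability 1, the distribution $g_\alpha(\cdot|x)$ does not depend on it.

**Theorem 4.1.** *Consider the model (4.1), (4.2).*

*(a) The set of relevant components is identified from $4M$ periods.*

*(b) If $T<M$ and the response is binary, there are two populations, with finitely many types and all probabilities positive, that give the same distribution of the data. In the first, $g_\alpha$ depends on no component for any firm. In the second, it depends on every component for every firm.*

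*(c) If $X_t$ is instead a continuous scalar, then for every finite $T$ there are two such populations, with densities bounded away from zero and infinity.*

The lower bounds in Theorems 3.2 and 4.1 assert that indistinguishable populations exist. They do not say that relevance is undetectable in every population.

## 5. PROPERTIES OF CROSS-VALIDATION

Let the response be binary. Treat the $N(T-1)$ transitions as observations, with two explanatory variables: the identity of the firm and the lagged response. Following Hall, Racine and Li (2004), use the kernels of Aitchison and Aitken (1976).

An observation receives weight $1-\lambda_1$ if it comes from the same firm, and $\lambda_1/(N-1)$ otherwise. This is multiplied by $1-\lambda_2$ if the lagged responses agree, and by $\lambda_2$ otherwise. Let $\tilde p_{it}$ be the weighted mean of all responses other than $Y_{it}$. Smoothing the response as well gives $\hat p_{it}=\lambda_0+(1-2\lambda_0)\tilde p_{it}$. Their cross-validation criterion is an increasing affine function of

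$$\mathrm{CV}=\frac1N\sum_{i=1}^N\sum_{t=2}^T(Y_{it}-\hat p_{it})^2 .$$

It is minimised over those $\lambda_0,\lambda_2\in[0,\frac12]$ and $\lambda_1\in[0,(N-1)/N]$ for which it is defined. The value $\lambda_2=\frac12$ removes the lagged response.

Consider the following population. Each firm has a home state, equal to 0 or 1 with equal probabilities. It starts away from home with probability $\epsilon$. Thereafter it is away with probability $\epsilon$ if it was at home in the previous period, and with probability $\eta$ if it was away. The lagged response is relevant whenever $\eta\ne\epsilon$.

**Theorem 5.1.** *For each $T\ge4$ there is a $\delta>0$ such that, if $0<\epsilon,\eta<\delta$, then with probability 1, for all large $N$, $\mathrm{CV}$ attains its minimum and every minimiser has $\lambda_2=\frac12$.*

The relative risk $\eta/\epsilon$ may be arbitrarily large. When $T\ge6$ and $\eta\neq\epsilon$, both procedures in Theorem 3.3, applied to the first six periods, detect the dependence. The phenomenon resembles the bias found by Nickell (1981) in linear panels. It does not show that lagged investment was wrongly removed in the application of section 1. It does show that such a removal need not indicate irrelevance.

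## 6. PROOF OF THEOREM 3.2

*Step (i): Three elementary lemmas.* The first is a standard separation argument, and the second a standard property of Newton polytopes.

**Lemma 6.1.** *Let $\mu:\Omega\to\mathbb R^d$ be continuous, let $\Omega_0\subset\Omega$ be nonempty, and let $\Omega_1$ be dense in $\Omega$. Suppose every affine function of $\mu$ that is nonnegative on $\Omega$ and zero on $\Omega_0$ is zero on $\Omega$. Then some finite convex combination of points of $\mu(\Omega_0)$ equals a finite convex combination of points of $\mu(\Omega_1)$.*

*Proof.* Let $\mathcal K,\mathcal K_0,\mathcal K_1$ be the convex hulls of the three images. If $\mathcal K_0$ missed the relative interior of $\mathcal K$, separation within the affine hull of $\mathcal K$ would give an affine function that is positive on that interior and nonpositive on $\mathcal K_0$. It would be nonnegative on $\mathcal K$, and hence zero on $\mathcal K_0$, contrary to hypothesis. So $\mathcal K_0$ meets the relative interior of $\mathcal K$. That interior lies in $\mathcal K_1$, because convex sets with the same closure have the same relative interior. ∎

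**Lemma 6.2.** *If $\sum_{\gamma\in\mathcal E}c_\gamma z^\gamma\ge0$ for all positive vectors $z$, where $\mathcal E$ is finite, then $c_\gamma\ge0$ for each vertex $\gamma$ of the convex hull of $\mathcal E$.*

*Proof.* Choose $\omega$ so that $\gamma$ is the unique maximiser of the inner product with $\omega$ over $\mathcal E$. Put $z_i=t^{\omega_i}$ and let $t\to\infty$. ∎

**Lemma 6.3.** *Let $F$ be a function of $M$ arguments which is a sum of terms, each involving fewer than $M$ of them. Suppose that for each $z$ there is a value $r_z$ such that $F=0$ whenever the $z$th argument is $r_z$. Then $F=0$.*

*Proof.* Let $E_z$ substitute $r_z$ for the $z$th argument. These operators commute, and $\prod_z(I-E_z)$ annihilates every term of $F$. Since each $E_zF=0$, that product also leaves $F$ unchanged. ∎

*Step (ii): A family of chains.* Steps (ii)–(iv) prove part (a). In them, $Q^k$ denotes a matrix power. Five periods identify a positively weighted mean of $\{Q_{xx}-(Q^2)_{xx}\}^2$. We must therefore work among chains for which

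$$(Q^2)_{xx}=Q_{xx}\quad\text{for every }x. \tag{6.1}$$

Let $J$ be an irreducible stochastic matrix on $m\ge3$ states, with zero diagonal and with $\sum_yJ_{xy}J_{yx}<1$ for each $x$. By the contraction mapping theorem the equations

$$d_x=\sum_yJ_{xy}J_{yx}(1-d_y) \tag{6.2}$$

have a unique solution in $[0,1]^m$, and each $d_x<1$. Put $Q_{xx}=d_x$, and $Q_{xy}=(1-d_x)J_{xy}$ for $y\ne x$. Then $(Q^2)_{xx}=d_x^2+(1-d_x)d_x$, which gives (6.1). Start the chain from its stationary distribution $\pi$. Both $Q$ and $\pi$ are continuous in $J$.

Let $\Omega$ be the set of stochastic matrices $J$ with zero diagonal and all other entries positive. These satisfy the conditions above, and (6.2) shows that $Q$ is then positive. Let $\Omega_0$ consist of the matrices with $J_{xy}=\nu_y/(1-\nu_x)$ for $y\neq x$, where $\nu$ is a positive probability vector. For these $d=\nu$, and the responses are independent with distribution $\nu$. Let $\Omega_1$ be the dense set on which $J_{12}J_{23}J_{31}\ne J_{13}J_{32}J_{21}$. On $\Omega_1$ the rows of $Q$ are not all equal.

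For each partition of $\{1,\ldots,5\}$, consider the probability that $Y_t$ is constant on each block. Let $\mu(J)$ be the vector of these probabilities. By inclusion and exclusion, the distribution of the pattern of ties among $Y_1,\ldots,Y_5$ is a linear function of $\mu$. If the states are relabelled by a uniformly random permutation, regarded as part of the type, then the whole distribution of $(Y_1,\ldots,Y_5)$ is a linear function of $\mu$. It therefore suffices to verify the hypothesis of Lemma 6.1 for one value of $m$.

*Step (iii): Reduction to a finite list of monomials.* For distinct states $x,y$, write

$$d=Q_{xx},\quad e=Q_{yy},\quad u=(Q^3)_{xx},\quad v=(Q^4)_{xx},$$
$$q=Q_{xy},\quad \bar q=Q_{yx},\quad s=(Q^2)_{xy},\quad \bar s=(Q^2)_{yx}.$$

A partition has at most two blocks that are not singletons. Sum out the singletons, using stationarity, and let $x$ be the value on the earliest remaining block and $y$ the value on the other. In view of (6.1), every affine function of $\mu$ takes the form

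$$F=c_0+\sum_x\pi_x\,\Phi+\sum_{x\ne y}\pi_x\,\Psi. \tag{6.3}$$

Here $\Phi$ is a linear combination of the monomials in rows 1–4 below, $\Psi$ is a linear combination of those in rows 5 and 6, and the coefficients do not depend on $x$ or $y$.

| Row | Block sizes | Monomials |
|---|---|---|
| 1 | 2 | $d,\ u,\ v$ |
| 2 | 3 | $d^2,\ du$ |
| 3 | 4 | $d^3$ |
| 4 | 5 | $d^4$ |
| 5 | 2, 2 | $deq,\ des,\ eq\bar q,\ es\bar q,\ eq\bar s,\ q^2\bar q,\ qs\bar q,\ q^2\bar s$ |
| 6 | 3, 2 | $d^2eq,\ de^2q,\ deq\bar q,\ e^2q\bar q,\ dq^2\bar q,\ eq^2\bar q,\ q^2\bar q^2$ |

Row 5 comes from the orders $xxyy$, $xyyx$ and $xyxy$, with at most one gap of two steps. Row 6 comes from the ten words of length five that begin with $x$ and use one letter twice and the other three times. Terms in which the two blocks take the same value have been absorbed into rows 3 and 4.

Within each row, every exponent vector is a vertex of the convex hull of that row. This is clear for rows 1–4. In row 5, deleting the exponent of $q$ leaves distinct vectors of zeros and ones. In row 6 the exponent of $q$ is 1 or 2, which divides the row into two faces. On the first, the exponents of $(e,\bar q)$ are the four corners of a square. On the second, those of $(d,e)$ are the three corners of a triangle.

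Suppose the hypothesis of Lemma 6.1 fails for every $m=2+10n$ with $n\ge2$. For each $n$ we obtain a function (6.3) that is nonnegative on $\Omega$ and zero on $\Omega_0$, and whose coefficient vector has unit length. The number of coefficients does not depend on $n$, so along a subsequence these vectors converge to a unit vector $c$. We shall show that $c=0$.

Fix $\nu_1,\nu_2>0$ with $\nu_1+\nu_2<1$, and spread the remaining mass equally over the other $10n$ states. Evaluate (6.3) at this point of $\Omega_0$ and pass to the limit. If $\Sigma_i$ is the sum of the limiting coefficients in row $i$, we obtain

$$c_0+\sum_{i=1}^4\Sigma_i(\nu_1^{i+1}+\nu_2^{i+1})+2\Sigma_5\,\nu_1^2\nu_2^2+\Sigma_6(\nu_1^3\nu_2^2+\nu_1^2\nu_2^3)=0.$$

This holds on an open set, and therefore

$$c_0=\Sigma_1=\cdots=\Sigma_6=0. \tag{6.4}$$

In particular, the coefficients in rows 3 and 4 vanish.

*Step (iv): Chains in which the variables are free.* We construct chains in which, to first order, the eight variables can be chosen independently. Fix positive numbers $\beta_y$ and $\kappa^{(k)}_{xy}$, for $x,y\in\{1,2\}$ and $1\le k\le4$, except that $\kappa^{(1)}_{xx}=0$.

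Divide the states other than 1 and 2 into ten groups of size $n$. Six are called $G(y,j)$, for $y=1,2$ and $j=1,2,3$, and four are called $H_1,\ldots,H_4$. Put $G(y,0)=\{y\}$. For small $\epsilon>0$ define $J$ by the following moves, where a move to a group selects one of its members uniformly.

- From $x\in\{1,2\}$, move to $G(y,k-1)$ with probability $\epsilon\kappa^{(k)}_{xy}$, and otherwise to $H_1$.
- From $G(y,j)$, where $j\ge1$, move to $G(y,j-1)$.
- From $H_j$, where $j\le3$, move to $H_{j+1}$.
- From $H_4$, move to $y\in\{1,2\}$ with probability $4\epsilon\beta_y$, and otherwise to $H_1$.

This matrix is irreducible and has zero diagonal. The sum $\sum_yJ_{xy}J_{yx}$ is at most $1/n$ for $x>2$, and equals $\epsilon\kappa^{(2)}_{xx}+\epsilon^2\kappa^{(1)}_{12}\kappa^{(1)}_{21}$ for $x=1,2$. Step (ii) therefore applies. Since $J$ is a limit of points of $\Omega$, the function (6.3) is nonnegative at $J$.

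Every one-step probability under $Q$ of entering a given state $x>2$, including the holding probability $d_x$, is at most $1/n$. Each monomial, multiplied by $\pi_x$, is the probability of an event on which each of its states is visited at least twice, at specified times. The terms in (6.3) that involve a state other than 1 or 2 therefore total $O(1/n)$.

For $x,y\in\{1,2\}$ we have, with errors $O(\epsilon^2+n^{-1})$,

$$\pi_x\approx\epsilon\beta_x,\qquad d_x\approx\epsilon\kappa^{(2)}_{xx},\qquad (Q^k)_{xy}\approx\epsilon\kappa^{(k)}_{xy}, \tag{6.5}$$

the last for $1\le k\le4$, provided $k\ge2$ or $x\ne y$.

To obtain the first relation, note that the balance equations for $J$ give each $H_j$ mass $\frac14+O(\epsilon)$, and hence give $x$ mass $\epsilon\beta_x+O(\epsilon^2)$. Passing from $J$ to $Q$ multiplies these masses by $1/(1-d_x)$ and renormalises them. The second relation follows from (6.2). For the third, a route through $H_1$ needs at least five steps to reach $y$. A route that occupies 1 or 2 at an intermediate time has probability $O(\epsilon^2)$, and holding at any other state has probability $O(1/n)$. Only the direct route through $G(y,k-1)$ remains.

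Rows 1, 2, 5 and 6 have degrees 1, 2, 3 and 4. Take the first of them in which $c$ has a nonzero coefficient, and let $k$ be its degree. In the inequality $F\ge0$, let $n\to\infty$ along the subsequence, divide by $\epsilon^{k+1}$, and let $\epsilon\to0$. Then let $\beta_2\to0$. By (6.5), the polynomial formed from this row is nonnegative at

$$(d,e,u,v,q,\bar q,s,\bar s)=\big(\kappa^{(2)}_{11},\kappa^{(2)}_{22},\kappa^{(3)}_{11},\kappa^{(4)}_{11},\kappa^{(1)}_{12},\kappa^{(1)}_{21},\kappa^{(2)}_{12},\kappa^{(2)}_{21}\big),$$

which is an arbitrary positive vector. By Lemma 6.2 all its coefficients are nonnegative, and by (6.4) they sum to zero. They therefore vanish. This contradiction proves (a).

*Step (v): Proof of part (b).* Let $\Omega$ consist of the triples $(f,P,R)$, where $f$ is a positive distribution for the initial response and the four covariates, and $P,R$ are positive stochastic $5\times5$ matrices, one for each covariate value. Let $\Omega_0=\{P=R\}$ and $\Omega_1=\{P\ne R\}$, and let $\mu$ be the distribution of the data.

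An affine function of $\mu$ has the form $\sum_{a,\sigma}f(a,\sigma)F_{a,\sigma}(P,R)$, where $F_{a,\sigma}$ is a linear combination of probabilities of four-step paths from $a$ under the covariate sequence $\sigma$. Suppose the function is nonnegative on $\Omega$ and zero on $\Omega_0$. Then each $F=F_{a,\sigma}$ is nonnegative for all stochastic $P,R$, and vanishes when $P=R$. We must show that $F=0$.

Each term of $F$ involves the rows of at most four of the five states. By Lemma 6.3 we may therefore suppose that some state $z$ is absorbing under both matrices. If $z=a$ then $F$ is constant, and so is zero. Suppose $z\ne a$. Exchanging the names of the matrices if necessary, assume that $\sigma$ uses $R$ at most twice.

The free variables are $P_e$ and $R_e$, for directed edges $e$, including loops, between states other than $z$. Group the paths by the number $k$ of steps they take along such edges. A path's probability is a monomial of degree $k$, multiplied, if $k<4$, by the probability of then moving to $z$. Let $\Phi_k$ be the $k$th part of $F$ with these last factors omitted. A monomial determines the end point of its path, so the $k$th part vanishes if $\Phi_k=0$.

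Suppose some $\Phi_k\ne0$, and take the least such $k$. Multiply all the free variables by $\epsilon$ and let $\epsilon\to0$. The omitted factors tend to 1. Hence $\Phi_k$ is nonnegative for all positive arguments, and vanishes when $P=R$. Substitute $R_e=\rho_eP_e$, obtaining

$$\Phi_k=\sum_\Gamma P^\Gamma\phi_\Gamma(\rho),$$

where $\Gamma$ counts the uses of each edge. The coefficients of each $\phi_\Gamma$ sum to zero.

Choose a vertex $\Gamma$ of the convex hull of $\{\Gamma:\phi_\Gamma\ne0\}$. By Lemma 6.2, $\phi_\Gamma(\rho)\geq0$ for all positive $\rho$. This polynomial is homogeneous of degree at most 2, and has a negative coefficient. By Lemma 6.2 again, that coefficient belongs to a monomial $\rho_e\rho_{e'}$, with $e\ne e'$, for which $\rho_e^2$ and $\rho_{e'}^2$ both occur. So $\Gamma$ consists of two distinct edges, each used twice. The only path from $a$ with such counts has the form $ababa$, and it is determined by $\Gamma$. Then $\phi_\Gamma$ is a single monomial, a contradiction. Thus $F=0$, and Lemma 6.1 gives (b). ∎

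## 7. PROOF OF THEOREM 4.1

*Step (i): Returning to a chosen cell.* The obstacle to forming a square is that recording a response disturbs the next cell. We remove the disturbance by a signed combination of paths.

Suppress $\alpha$, fix a cell $a$, and let $A$ be the adjugate of $I-Q$. Since $(I-Q)A=0$ and $Q$ is positive, each column of $A$ is constant. Thus

$$A(x,a)=\tau\quad\text{for every }x, \tag{7.1}$$

where $\tau$ is the determinant of $I-Q$ with row and column $a$ removed. It is positive, because the corresponding submatrix of $Q$ has spectral radius less than 1. This is the classical cofactor formula for stationary weights.

On the other hand,

$$A(x,a)=\sum_{\varsigma:\,\varsigma(a)=x}\operatorname{sgn}(\varsigma)\prod_{z\ne a}(I-Q)\{z,\varsigma(z)\},$$

the sum being over permutations of the cells. Decompose $\varsigma$ into cycles and expand the products. We find that $A(x,a)$ is an integer combination of products of at most $M-1$ entries of $Q$. Each product is taken along a path from $x$ to $a$, which is empty if $x=a$, together with some closed paths.

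*Step (ii): Proof of part (a).* Fix a second cell $b$ and a Borel set $\mathcal B$ of responses. Put

$$B(x,x')=\int_{\mathcal B}q(y,x'|x)\,dy,\qquad \gamma(x)=\sum_{x'}B(x,x')=\int_{\mathcal B}g(y|x)\,dy.$$

Define

$$\begin{aligned}
U&=\sum_x\big\{A(a,a)\,Q(a,b)\,B(b,x)-Q(a,b)\,A(b,a)\,B(a,x)\big\}A(x,a),\\
V&=A(a,a)\,Q(a,b)\,\gamma(b)-Q(a,b)\,A(b,a)\,\gamma(a).
\end{aligned}$$

List the cells as $x_1,\ldots,x_M$, with $x_M=a$, and put $H=\pi(x_1)\prod_{i<M}Q(x_i,x_{i+1})$. By (7.1),

$$HUV=H\,\tau^3\,Q(a,b)^2\,\{\gamma(b)-\gamma(a)\}^2. \tag{7.2}$$

Now expand the left-hand side using step (i). Each term consists of one path from $x_1$, ending with a factor $\gamma$ at its last cell, together with some closed paths. The initial part $H$ visits every cell, so each closed path can be spliced into it. The result is a single path with at most

$$(M-1)+2M+M=4M-1$$

steps. The term is the probability, given $\alpha$, that $X$ follows this path and that $Y_t\in\mathcal B$ at two specified times, neither later than $4M$.

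The expected value of (7.2) is therefore identified from $4M$ periods. It is zero if and only if $\gamma(a)=\gamma(b)$ with probability 1. Let $\mathcal B$ range over a countable class that determines distributions, and let $a,b$ range over the pairs of cells that differ only in a given component. This proves (a).

*Step (iii): Proof of parts (b) and (c).* Apply Lemma 6.1 with $\Omega$ the set of positive $(\pi,q)$, and $\mu$ the distribution of the data. Let $\Omega_0$ be the set where $g(\cdot|x)$ does not depend on $x$, and $\Omega_1$ the dense set where it depends on every component.

An affine function of $\mu$ has the form $\sum_a\pi(a)F_a(q)$, where $F_a$ is a linear combination of products of $T$ entries of $q$ along paths from $a$. Suppose it is nonnegative on $\Omega$ and zero on $\Omega_0$. By continuity, each $F_a$ is nonnegative for every transition law $q$, and zero whenever $g$ does not depend on $x$.

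Fix a cell $z$ and make it absorbing, with $q(0,z|z)=q(1,z|z)=\frac12$. For $x,x'\ne z$, fix positive entries $q(y,x'|x)$ satisfying

$$\sum_{x'\ne z}q(y,x'|x)<\tfrac12\quad\text{for }y=0,1.$$

It remains to divide the rest of the mass in each row $x\neq z$ between $q(0,z|x)$ and $q(1,z|x)$. These choices form a box. A path enters $z$ from outside at most once, so $F_a$ is affine on the box. It is nonnegative, and it vanishes at the interior point where $g\equiv\frac12$. Hence it vanishes on the whole box.

As the fixed entries vary, these boxes cover an open subset of the laws having the given row $z$. Being a polynomial, $F_a$ vanishes for all such laws. Each of its terms involves at most $T<M$ rows, so Lemma 6.3 gives $F_a=0$. Part (b) now follows from Lemma 6.1.

For (c), apply (b) to a single component with values $1,\ldots,T+1$. In both populations, replace each observed value $x$ by an independent uniform variable on $(x-1,x)$. ∎

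## 8. PROOF OF THEOREM 5.1

*Step (i): Reduction to path frequencies.* Put $S=T-1\ge3$ and $\theta=\lambda_2/(1-\lambda_2)\in[0,1]$. Call a path an *excursion* if it is constant except in one period. Each of the two constant paths has probability $\frac12+O(\epsilon)$. Each of the $2T$ excursions has probability $\frac12\epsilon\{1+O(\epsilon+\eta)\}$. The other paths have total probability $O\{\epsilon(\epsilon+\eta)\}$.

By the strong law of large numbers and a subsequence argument, it suffices to consider a deterministic sequence of datasets with $N\to\infty$ and $\epsilon\to0$, in which the corresponding frequencies are $\frac12+o(1)$, $\frac12\epsilon+o(\epsilon)$ and $o(\epsilon)$. We show that the conclusion holds eventually along any such sequence.

At $(\lambda_0,\lambda_1,\theta)=(0,0,1)$, constant paths and excursions in period 1 have no loss. Every other excursion has loss $1+1/(S-1)$. Hence

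$$\mathrm{CV}(0,0,1)=\epsilon\,\{S^2/(S-1)+o(1)\}. \tag{8.1}$$

Take any parameters at which CV is no greater than (8.1), and pass to a subsequence along which they converge. We describe paths whose usual value is 0, the others being symmetric.

*Step (ii): The parameters converge to $(0,0,1)$.* Before the lag kernel is applied, other firms supply weight $\lambda_1\{S/2+o(1)\}$ to each of the transitions $00$ and $11$, and weight $\lambda_1o(1)$ to the other two. The prediction error $e$ on a constant path therefore satisfies

$$e\ge\lambda_0+(1-2\lambda_0)\lambda_1\theta/3. \tag{8.2}$$

By (8.1), $e^2=O(\epsilon)$, so $\lambda_0\to0$ and $\lambda_1\theta\to0$. Consequently, for an excursion in any of periods $2,\ldots,T$, the loss at the exceptional response tends to 1.

Suppose $\lambda_1$ has a positive limit. Then $\theta\to0$, and the prediction immediately after an exceptional response tends to 1. This adds a loss tending to 1 for excursions in periods $1,\ldots,T-1$. Hence $\mathrm{CV}\ge\epsilon\{2S+o(1)\}$, contradicting (8.1) because $S\ge3$.

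Thus $\lambda_1\to0$. Let $\vartheta$ be the limit of $\theta$. An excursion in period $T$ has limiting loss $1+1/(S-1)$. Consider one of the $S-1$ excursions in periods $2,\ldots,T-1$. The prediction just after the exceptional response combines the firm's own mean, $1/(S-1)$, with the mean from other firms, which is at least $\frac12+o(1)$. It is therefore at least $1/(S-1)+o(1)$. The predictions of the remaining $S-2$ zeros tend to $1/(S-2+\vartheta)$. So the excursions contribute at least $\epsilon\{\Lambda(\vartheta)+o(1)\}$, where

$$\Lambda(\vartheta)=1+\frac1{S-1}+(S-1)\left\{1+\frac1{(S-1)^2}+\frac{S-2}{(S-2+\vartheta)^2}\right\}.$$

The function $\Lambda$ is strictly decreasing, and $\Lambda(1)=S^2/(S-1)$. Comparison with (8.1) gives $\vartheta=1$, and also $e^2=o(\epsilon)$ for both constant paths.

*Step (iii): The minimum is on the boundary.* By step (ii), the set where $\mathrm{CV}\le\mathrm{CV}(0,0,1)$ eventually lies in a compact neighbourhood of $(0,0,1)$ on which all denominators are bounded away from zero. The minimum is therefore attained.

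At a minimiser, differentiate with respect to $\theta$. On a constant path the derivative of the prediction is $O(\lambda_1)$, and $\lambda_1=O(e)$ by (8.2). Constant paths thus contribute $O(e^2)=o(\epsilon)$. Excursions contribute $\epsilon\{\Lambda'(1)+o(1)\}$, and the remaining paths contribute $o(\epsilon)$. Since $\Lambda'(1)=-2(S-2)/(S-1)^2<0$, the derivative is eventually negative. A minimiser must therefore have $\theta=1$, that is, $\lambda_2=\frac12$. ∎
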